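# The Quasinormal Cone Condition for One Regular Polynomial Inequality Is Decidable in Three Variables and Undecidable in Four

Claude

*Autonomous unpublished manuscript*

The combined homotopy method of Zhao, Zhang, Yang, and Liu for multiobjective programming needs auxiliary maps satisfying a generalized quasinormal cone condition. We ask whether the existence of such maps can be tested. Consider compact feasible sets given by one rational polynomial inequality whose gradient does not vanish on the boundary. We prove that the question is decidable in at most three variables. In any fixed number $n\ge4$ of variables it is equivalent to the halting problem, even for sets diffeomorphic to a ball. For $n\ge 4$, neither the degree nor the Lipschitz constant of the required direction field has a computable bound.

## 1. Introduction

Inequalities between vectors are understood componentwise. We write $|\cdot|$ for the Euclidean norm and $e_1,e_2,\ldots$ for the coordinate vectors. In a group, $[a,b]=aba^{-1}b^{-1}$. Semialgebraic sets and maps are defined by formulas with rational coefficients.

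The problem under study is

$$
\text{(MOP)}\qquad \min f(x)\quad\text{s.t.}\quad g(x)\le 0,\quad h(x)=0, \tag{1.1}
$$

with $f:\mathbb R^n\to\mathbb R^p$, $g:\mathbb R^n\to\mathbb R^m$, and $h:\mathbb R^n\to\mathbb R^s$. Put

$$
\Omega=\{g\le0,\ h=0\},\quad \Omega_0=\{g<0,\ h=0\},\quad \partial\Omega=\Omega\setminus\Omega_0,\quad B(x)=\{i:g_i(x)=0\}.
$$

Convergence proofs for combined homotopy methods replace convexity of $\Omega$ by a cone condition. Following the single-objective work of Feng, Lin, and Yu [1], Song and Yao [2] assumed the normal cone condition

$$
\Big\{x+\sum_{i\in B(x)}u_i\nabla g_i(x)+\nabla h(x)z:\ u_i\ge0,\ z\in\mathbb R^s\Big\}\cap\Omega=\{x\}. \tag{1.2}
$$

A version relative to one starting point is used in the recent paper [3]. For inequality constraints, Liu, Yu, and Feng [4] allowed other vector fields $\eta_i$, called quasinormals, in place of $\nabla g_i$. Zhao, Zhang, Yang, and Liu [5] also replaced $\nabla h$ by a matrix field $\beta$. The first block of their homotopy is

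$$
(1-t)\big(\nabla f\,\lambda+\nabla g\,u+t\eta u^2\big)+\big[\nabla h+t(\beta-\nabla h)\big]z+t\big(x-x^{(0)}\big)=0. \tag{1.3}
$$

Thus $\eta$ and $\beta$ must be supplied before the computation starts. In Example 4.3 of [5] they are found by inspection.

For polynomial data, (1.2) can be checked by quantifier elimination in every dimension. So can the generalized condition, once semialgebraic maps $\eta,\beta$ are proposed. But can one decide whether suitable maps *exist*? We have not seen this question raised. For one regular polynomial inequality (Definition 2.2), the answer is as follows.

* For $n=2$, the maps exist exactly when $\Omega$ is connected and each boundary point starts a ray that does not meet $\Omega$ again (Theorem 3.1).
* For $n=3$, this pointwise test is insufficient, but existence is still decidable (Theorem 3.1 and Example 4.2).
* For every fixed $n\ge4$, existence is equivalent to the halting problem. It remains undecidable for sets that are diffeomorphic to a ball and pass the pointwise test (Theorem 3.5).

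Undecidability persists with $s$ linear equality constraints whenever $n-s\ge4$. It also rules out computable bounds on the complexity of $\eta$ (Theorem 3.6).

The closest earlier results that we know lie outside optimization. For polygons, the pointwise test is the weak external visibility of Toussaint and Avis [6]. Extending a continuous map into a polyhedron is undecidable, classically because of the word problem, and even for simply connected targets by Čadek et al. [7]. Nabutovsky [8] derived noncomputable geometric bounds from unsolvability, and Theorem 3.6 uses that way of reasoning.

In an extension problem the target can be chosen freely. Here the admissible directions are dictated by a single ball, and every obstacle that we add brings new boundary points that need rays of their own. Our construction uses parallax. An observer moving along the boundary sees two parts of the ball slide across each other, and each crossing imposes a commutation relation, as in Casson's finger move [9]. Two applications of Mihailova's construction [10] show that these relations suffice for an unsolvable word problem.

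Section 2 contains the definitions and the quoted results. Section 3 proves the theorems. Section 4 gives the resulting procedure for finding $\eta$, and an example.

## 2. Some Definitions and Properties

*Definition 2.1* (see [5]). The family $\{\nabla g_i(x),\eta_i(x):i\in B(x)\}$ is *positively independent with respect to* an $n\times s$ matrix $\beta$ if

$$
\beta z+\sum_{i\in B(x)}\big(y_i\nabla g_i(x)+u_i\eta_i(x)\big)=0,\qquad y_i,u_i\ge0,
$$

has only the zero solution.

*Definition 2.2.* A $C^1$ function $g:\mathbb R^n\to\mathbb R$ is *regular* if $\Omega=\{g\le0\}$ is nonempty and compact and $\nabla g\ne0$ on $\{g=0\}$. Regular polynomials are assumed to have rational coefficients. At $x\in\partial\Omega$, a direction $d\ne0$ is

* *weakly free* if $g(x+td)\ge0$ for all $t>0$;
* *free* if $g(x+td)>0$ for all $t>0$;
* *strictly free* if it is free and $\nabla g(x)^Td>0$.

A field on $\partial\Omega$ has one of these properties if it has it at every point.

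**Lemma 2.3** (Tarski and Hardt; see [11]). *First-order sentences over the ordered field $\mathbb R$ are decidable, and the connected components of a semialgebraic set can be computed. If $E\subset X\times Y$ is semialgebraic, then $X$ has a finite partition into connected semialgebraic sets $X_i$ such that $E\cap(X_i\times Y)$ is semialgebraically homeomorphic, over $X_i$, to a product.*

Consequently, a semialgebraic object that is known to exist, and is subject only to finitely many first-order requirements, can be found by enumeration.

**Lemma 2.4** (a case of Uspenskij's selection theorem; see [12]). *Let $X$ and $Y$ be compact manifolds. If $O\subset X\times Y$ is open and all its fibers over $X$ are nonempty and contractible, then $O$ contains the graph of a continuous map $X\to Y$.*

**Lemma 2.5** (Novikov and Boone; see [13, Chapter 12]). *There is a finitely presented group to whose word problem the halting problem reduces.*

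**Lemma 2.6** (Mihailova and Britton; see [10] and [14, Chapter IV]). *For a finite presentation $Q=\langle a_1,\ldots,a_k\mid\mathcal R\rangle$, put*

$$
Q^*=\big\langle a_1,\ldots,a_k,b_1,\ldots,b_k,z\ \big|\ [b_j,a_i],\ [z,a_ib_i],\ [z,r]\quad(1\le i,j\le k,\ r\in\mathcal R)\big\rangle .
$$

*A word $w$ in the $a_i$ is trivial in $Q$ if and only if $[z,w]$ is trivial in $Q^*$.*

Indeed, by Britton's lemma, $[z,w]=1$ exactly when $w$ lies in the subgroup of $F(a)\times F(b)$ generated by the $a_ib_i$ and $\mathcal R$. By Mihailova's lemma, this means that $w=1$ in $Q$.

The assumptions of [5] are these:

(C₁) $\Omega_0$ is bounded and not empty;

(C₂) for $x\in\Omega$ and $t\in[0,1]$, the family $\{\nabla g_i(x),\eta_i(x):i\in B(x)\}$ is positively independent with respect to $\nabla h(x)+t(\beta(x)-\nabla h(x))$;

(C₃) for $x\in\partial\Omega$, the set $\{x+\sum_{i\in B(x)}u_i\eta_i(x)+\beta(x)z:u_i\ge0,\ z\in\mathbb R^s\}$ meets $\Omega$ only at $x$;

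(C₄) $\nabla h(x)^T\beta(x)$ is nonsingular on $\Omega$.

We say that *the quasinormal cone condition holds* if some continuous maps $\eta,\beta$ satisfy (C₁)–(C₄). The maps in [5] are $C^2$. The next lemma shows that this makes no difference to our results.

**Lemma 2.7.** *Let $m=1$, $s=0$, and let $g$ be regular. The pairs $(x,d)$ with $d$ strictly free at $x$ form an open subset of $\partial\Omega\times\mathbb R^n$. The following are equivalent:*

1. *the quasinormal cone condition holds;*
2. *there is a continuous free field;*
3. *there is a strictly free polynomial field with rational coefficients.*

*Proof.* Near a strictly free pair, $g$ has positive derivative on an initial segment of the ray, of uniform length. The rest of the ray has positive distance from the compact set $\Omega$. This proves openness.

If (1) holds, then $\eta\ne0$ on $\partial\Omega$ by (C₂), and $\eta$ is free by (C₃). This gives (2).

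Let $\eta$ be a continuous free field of unit length, and put $\eta_\varepsilon=\eta+\varepsilon\nabla g$ with $\varepsilon>0$. Since $\nabla g^T\eta\ge0$, we have $\nabla g^T\eta_\varepsilon>0$. Choose $t_0>0$ such that $\nabla g(y)^T\nabla g(x)>0$ whenever $x\in\partial\Omega$ and $|y-x|\le2t_0$. For small $\varepsilon$,

$$
g(x+t\eta_\varepsilon(x))>g(x+t\eta(x))>0\qquad(0<t\le t_0).
$$

By compactness, the points with $t\ge t_0$ also stay outside $\Omega$ for small $\varepsilon$. Thus $\eta_\varepsilon$ is strictly free, and openness and the Weierstrass theorem give (3).

Finally, a strictly free field satisfies (C₃). Taking the inner product with $\nabla g$ gives (C₂). Regularity gives (C₁), and (C₄) is void. □

The same tilting shows that a point with a free direction also has a strictly free one.

## 3. Main Results

**Theorem 3.1.** *For regular polynomials in $n\le3$ variables, it is decidable whether the quasinormal cone condition holds. For $n=2$, it holds if and only if $\Omega$ is connected and every boundary point has a free direction.*

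*Proof.* For $n=1$ the condition says that $\Omega$ is an interval. Let $n\in\{2,3\}$.

Suppose that $\eta$ is a continuous free field. Let $\Omega'$ be a component of $\Omega$, and let $y\in\Omega_0$. Since $\eta(x)$ never points at $y$, the fields $\eta(x)$ and $x-y$ are linearly homotopic without zeros on $\partial\Omega'$. Hence

$$
\deg(\eta|_{\partial\Omega'})=\begin{cases}1,&y\in\Omega',\\0,&y\notin\Omega'.\end{cases} \tag{3.1}
$$

The left side does not depend on $y$, so $\Omega$ is connected. Connectedness is decidable, and we assume it from now on.

Let $E\subset\partial\Omega\times S^{n-1}$ be the open semialgebraic set of strictly free unit directions. The complement of the fiber $E_x$ is the union of the hemisphere $\{\nabla g(x)^Td\le0\}$ and the radial image of $\Omega\setminus\{x\}$. These two sets are connected and both contain the inward normal. So $S^{n-1}\setminus E_x$ is connected.

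For $n=2$, it follows that $E_x$ is empty or an open arc, and Lemma 2.4 gives the stated criterion. This criterion is decidable.

For $n=3$, it follows that every component of $E_x$ is an open disc. Compute a partition $\{X_i\}$ of $\partial\Omega$ as in Lemma 2.3. A *candidate* is a set obtained by choosing one component of $E\cap(X_i\times S^2)$ for every $i$ and taking the union. There are finitely many candidates, and each fiber of a candidate is a component of $E_x$. If some candidate is open, Lemma 2.4 gives a continuous free field.

Conversely, let $\eta$ be a continuous strictly free unit field. Its graph over each $X_i$ is connected, so the whole graph lies in a candidate $O$. Given $d\in O_x$, choose a compact connected set $U\subset E_x$ containing $d$ and $\eta(x)$ in its interior. For $x'$ near $x$ we have $U\subset E_{x'}$ and $\eta(x')\in U$, and therefore $U\subset O_{x'}$. Thus $O$ is open.

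It remains to test each candidate for openness, which is a first-order property. □

For the negative result we first need a group whose relators have a special form.

**Lemma 3.2.** *There is a group $G$, to whose word problem the halting problem reduces, with generators $a_1,\ldots,a_k,b_1,\ldots,b_k,z$ and finitely many relators of the form*

$$
[y,\,uy'u^{-1}],\qquad y\in\{b_1,\ldots,b_k,z\},\quad y'\in\{a_i,\ a_ib_i:1\le i\le k\}, \tag{3.2}
$$

*where $u$ is a word in the generators.*

*Proof.* Take $Q_0$ from Lemma 2.5, and put $Q=Q_0^*$ and $G=Q^*$. Two applications of Lemma 2.6 give the reduction.

Rename the generators of $Q$ as $a_1,\ldots,a_k$. Up to inversion, every relator of $Q$ has the form $r=[u,a_i]$. Since the $a$'s commute with the $b$'s in $G$,

$$
u(a_ib_i)u^{-1}=r\cdot a_ib_i .
$$

In the presence of $[z,a_ib_i]$, the relator $[z,r]$ can therefore be replaced by $[z,u(a_ib_i)u^{-1}]$. The other relators already have the form (3.2). □

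Fix this group $G$. Let $H=\{v\in\mathbb R^3:v_3\ge0\}$, so that $\hat H=H\cup\{\infty\}$ is a closed 3-ball. Let $\gamma$ be the circle $\{(\cos\theta,\sin\theta,1)\}$. For compact sets $A_1,A_2\subset H$ and $\sigma>0$, define

$$
T_\tau=(A_1-\tau e_1)\cup(A_2-2\tau e_1),\qquad X=\{(\tau,v)\in[-\sigma,\sigma]\times\hat H:\ v\notin T_\tau\}. \tag{3.3}
$$

**Lemma 3.3.** *From a word $w$ in the generators of $G$ one can compute*

* *finite polygonal graphs $A_1,A_2\subset H$, each component of which meets $\partial H$, and a rational $\sigma\in(0,1/32)$;*
* *a compact connected polyhedron $K\supset\gamma$, with a point $v^*\in K$ whose third coordinate exceeds that of every point of $A_1\cup A_2$;*
* *a compact polyhedron $Z\subset\mathbb R\times\mathbb R^3$ with $[-\sigma,\sigma]\times K\subset Z\subset X\cap\{v_3>0\}$,*

*such that the following hold.*

(i) *If $\{0\}\times\gamma$ is null-homotopic in $X$, then $w=1$ in $G$.*

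(ii) *If $w=1$ in $G$, there is a continuous family of loops $L_\tau$, $|\tau|\le\sigma/3$, with a common base point on $\gamma$, such that $\{\tau\}\times L_\tau\subset Z$, $L_{-\sigma/3}=\gamma$, and $L_{\sigma/3}$ is constant.*

*Proof.* In a vertical half-plane of $H$, draw $k+1$ disjoint arches side by side, standing on $\partial H$. Join the top of each of the first $k$ arches to $\partial H$ by a pillar. Let $A_1$ consist of the first $k$ arches, and let $A_2$ consist of the pillars and the last arch.

The complement of this graph has a free fundamental group with basis $a_i,b_i,z$. With suitable orientations, the two legs of the $i$th arch have meridians $a_i$ and $a_ib_i$, its pillar has meridian $b_i$, and the last arch has meridian $z$.

Represent $w$ by a simple polygon in the complement, disjoint from $\partial H$. By changing crossings of this polygon with itself, make it unknotted. After an ambient isotopy we may therefore assume that $\gamma$ represents $w$ and that the graph is polygonal. We also arrange that, near the top of each pillar, $A_1$ is a segment parallel to $e_1$.

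For each relator (3.2), push a thin finger out of the edge of $A_2$ with meridian $y$ until it just touches the edge of $A_1$ with meridian $y'$. Route it along $u$, so that the two meridians at the contact point are $y$ and $uy'u^{-1}$, up to orientation and simultaneous conjugation. By general position, the fingers avoid one another, $\gamma$, and the rest of the graph. Near each contact point, let $A_1$ be parallel to $e_2$ and $A_2$ parallel to $e_3$, with the finger arriving from the side of larger $v_1$. This completes $A_1$ and $A_2$.

For small $\tau$, the tops of the pillars slide along the arches in (3.3). For $\tau<0$ the fingers are slightly withdrawn, so $T_\tau\cup\gamma$ is isotopic to the configuration before the fingers were made. For $\tau>0$ each fingertip has passed through $A_1$.

Put $Y_\tau=\hat H\setminus T_\tau$. A *core* of $Y_\tau$ is the complement in $\hat H$ of an open regular neighborhood of $T_\tau\cup\partial\hat H$. Its inclusion in $Y_\tau$ is a homotopy equivalence. Choose a core $K$ of $Y_0$ containing $\gamma$ and a suitable $v^*$. Take $\sigma$ so small that $K$ misses $T_\tau$ for $|\tau|\le\sigma$, and that $T_\tau$ moves by an isotopy on each of $[-\sigma,0)$ and $(0,\sigma]$. Write $Y_\pm=Y_{\pm\sigma/4}$.

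The set $X\cap\{\pm\tau>0\}$ is a product of $Y_\pm$ and an interval. Adding its boundary face $Y_0$ does not change its homotopy type. By van Kampen's theorem, $\pi_1X$ is the pushout of

$$
\pi_1Y_-\longleftarrow\pi_1K\longrightarrow\pi_1Y_+ . \tag{3.4}
$$

Up to homotopy, $Y_\pm$ is obtained from $Y_0$ by attaching, at each contact point, one disc separating the two strands. Both maps in (3.4) are therefore onto. Denote their kernels by $\Lambda_\pm$.

At a contact point, let $m_1,m_1'$ be the meridians of the two halves of one strand, and $m_2,m_2'$ those of the other. In one resolution the Wirtinger relations are $m_1'=m_1$ and $m_2'=m_1^{-1}m_2m_1$. The disc of the other resolution imposes $m_2'=m_2$. Thus the pushout adds to the free group $\pi_1Y_-$ exactly one relator $[m_1,m_2]$ for each contact point. These are the relators (3.2), so

$$
\pi_1X=\pi_1K/\Lambda_-\Lambda_+=G, \tag{3.5}
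$$

and $\gamma$ represents $w$ up to conjugacy. This proves (i).

Choose cores $K_\pm\supset K$ of $Y_\pm$. Choose disjoint closed intervals $I_\pm\subset(-\sigma/3,\sigma/3)$ around $\pm\sigma/4$ on which $T_\tau$ misses $K_\pm$. Put

$$
Z=([-\sigma,\sigma]\times K)\cup(I_-\times K_-)\cup(I_+\times K_+).
$$

If $w=1$, then (3.5) gives $\gamma=\gamma_-\gamma_+$ in $\pi_1K$, with $\gamma_\pm\in\Lambda_\pm$. During $I_-$, deform $\gamma$ to $\gamma_+$ inside $K_-$. During $I_+$, contract $\gamma_+$ inside $K_+$. At all other times, keep the loop fixed in $K$. This proves (ii).

The objects $A_1,A_2,K,\sigma,Z$ come from finite piecewise linear constructions, none of which requires knowing whether $w=1$. □

**Theorem 3.4.** *Fix $n\ge4$. From a word $w$ one can compute a regular polynomial $g_w$ in $n$ variables such that $\{g_w\le0\}$ is diffeomorphic to a closed ball, every boundary point has a strictly free direction, and*

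(a) *if $w=1$ in $G$, there is a continuous strictly free field;*

(b) *if there is a continuous weakly free field, then $w=1$ in $G$.*

*Proof.* We build a ball with a flat wall from which the sets $T_\tau$ are seen as obstacles. We then cut a slot in the wall that forces the directions to run round $\gamma$. All functions used to define the ball are semialgebraic and $C^1$.

*Step 1: two screens.* Write $x=(\bar x,x_n)$, call $x_n$ the height, and regard $\mathbb R^3\subset\mathbb R^{n-1}\subset\mathbb R^n$. Define $\rho:\mathbb R^{n-1}\to H$ and $\kappa:\mathbb R^n\setminus\{0\}\to\hat H$ by

$$
\rho(v)=\big(v_1,v_2,|(v_3,\ldots,v_{n-1})|\big),\qquad
\kappa(d)=\begin{cases}\rho(\bar d/d_n),&d_n>0,\\ \infty,&d_n\le0.\end{cases}
$$

The map $\kappa$ is continuous, and $\kappa(v+e_n)=v$ for $v\in H$. Put $S_j=j^{-1}\rho^{-1}(A_j)$ and $S=(S_1\times\{1\})\cup(S_2\times\{1/2\})$. By (3.3),

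$$
\text{the ray from }\tau e_1\text{ in direction }d\text{ meets }S\iff\kappa(d)\in T_\tau . \tag{3.6}
$$

Let $J$ be the segment from $v^*+e_n$ to $e_3$, and let

$$
\hat Z=\{(\tau,v+e_n):(\tau,v)\in Z\}\cup([-\sigma,\sigma]\times J).
$$

This set is compact, and its elements $(\tau,d)$ satisfy $d_3>0$ and $\kappa(d)\notin T_\tau$. Hence the corresponding rays from $\tau e_1$ keep a uniform positive distance from $S\cup P$, where $P=\{x_3\le0,\ 1/4\le x_n\le2\}$.

*Step 2: a ball with convex horizontal slices.* Let $N$ be the gauge of the closed $\frac12$-neighborhood of the cube $[-\frac12,\frac12]^{n-1}$. This convex body contains the unit ball, lies in $[-1,1]^{n-1}$, and is flat near $e_3$. The function $N^2$ is $C^1$. Put

$$
\varphi_1(x)=N(\bar x-c(x_n))^2-\ell(x_n),\qquad \Omega_1=\{\varphi_1\le0\},
$$

where $\ell$ and $c$ depend on a small $r>0$ as follows.

The function $\ell$ is nondecreasing on $(-\infty,0]$ and nonincreasing on $[0,\infty)$. It equals $1$ on $[-1/8,1/8]$, equals $r^2$ on $[1/4,3/2]$, and has simple zeros at $-1$ and $2$.

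The curve $c$ equals $-e_3$ outside two short intervals around the heights $1$ and $1/2$. During the interval around $1/j$, it makes a closed tour that stays within distance $r$ of $S_j\cup\{x_3\le0\}$ and passes within $r/4$ of every point of $S_j$. Such a tour exists because every component of $A_j$ meets $\partial H$, which makes $S_j\cup\{x_3\le0\}$ path connected.

After the shear $\bar x\mapsto\bar x-c(x_n)$, the radial field points strictly outward along the boundary. So $\varphi_1$ is regular and $\Omega_1$ is diffeomorphic to a ball. Below height $1/4$, the set $\Omega_1$ lies in $\{x_3\le0\}$, and for $|x|\le1/8$ it coincides with this half-space. We call $\{x_3=0,\ |x|\le1/8\}$ the *wall*.

For suitable small $r$, short intervals, and small $\delta\in(0,\sigma/4)$, chosen in this order, we have:

(P₁) if $(\tau,d)\in\hat Z$, $q$ lies in the wall, and $|q-\tau e_1|\le2\delta$, then $d$ is strictly free at $q$ for $\Omega_1$;

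(P₂) if $|\tau|\le\sigma$, $\kappa(d)\in T_\tau$, and $|x-\tau e_1|\le2\delta$, then the ray from $x$ in direction $d$ meets the interior of $\Omega_1$ above height $1/4$.

For (P₁), the ray misses the part below height $1/4$ because $d_3>0$. The remaining part lies as close to $S\cup P$ as we wish, so Step 1 applies.

For (P₂), first take $x=\tau e_1$. By (3.6) the ray meets $S$, and the slopes $\bar d/d_n$ of these rays are bounded. If the intervals are short, the ray therefore passes within $r/2$ of the center of a slice. That slice contains the ball of radius $r$ about its center. Compactness then gives $\delta$.

The set $\Omega_1$ has a continuous strictly free field. Let $\chi$ be continuous, negative below $-1/2$, zero on $[-1/2,3/2]$, and positive above $3/2$. Put

$$
\eta_1(x)=(\bar x-c(x_n),\ \chi(x_n)).
$$

On the boundary, $\nabla\varphi_1^T\eta_1=2\ell-\ell'\chi>0$. Along each ray, $c$ is constant, $N$ is multiplied by $1+t$, and $\ell$ does not increase. So $\eta_1$ is strictly free. On the wall, every horizontal direction with $d_3>0$ is strictly free. By linear interpolation we may therefore arrange that $\eta_1=e_3$ on the part $|x|\le1/16$ of the wall.

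*Step 3: the slot.* In the $(x_1,x_2)$-plane, consider the following ellipse and rectangle, both contained in the wall:

$$
D=\{4x_1^2/\sigma^2+x_2^2/\delta^2\le1\},\qquad \Pi=[-\sigma/3,\sigma/3]\times[-\delta/4,\delta/4].
$$

The rectangle lies in the interior of $D$. Let $\nu(q)$ be the outer unit normal of $D$ in this plane at $q\in\partial D$, and put

$$
\xi(q)=-\nu(q)+e_3+e_n .
$$

Then $\kappa\circ\xi$ maps $\partial D$ homeomorphically onto $\gamma$.

Let $V$ be a closed tubular neighborhood of $\partial D$ in the wall, of radius less than $\delta/2$ and disjoint from $\Pi$. Extend $\xi$ to $V$ through the nearest point of $\partial D$. Since $\xi_3=1$, the map $\Phi(q,t)=q-t\xi(q)$ embeds $V\times[-2\varepsilon,2\varepsilon]$ for some $\varepsilon\in(0,\delta/4)$.

Let $\mu>0$ be smaller than the radius of $V$. Choose $\psi:V\to[0,\varepsilon]$ equal to $\varepsilon$ on $\partial D$ and to zero at distance at least $\mu$ from $\partial D$. Put

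$$
\Omega_2=\Omega_1\setminus\{\Phi(q,t):q\in V,\ 0\le t<\psi(q)\}.
$$

Sliding along the segments $\Phi(q,\cdot)$ gives a diffeomorphism $\Psi$ of $\mathbb R^n$ with $\Psi(\Omega_1)=\Omega_2$. It satisfies $\Psi(q)=\Phi(q,\psi(q))$ on $V$ and fixes the rest of $\partial\Omega_1$. The set $\Omega_2$ is defined by the regular function $\varphi_2=\varphi_1\circ\Psi^{-1}$.

Fix a rational $\alpha\in(0,1)$ smaller than the distance from $\gamma$ to $\bigcup_{|\tau|\le\sigma}T_\tau$. We claim that, for small $\mu$,

$$
q\in\partial D,\quad d\text{ weakly free at }\Psi(q)\text{ for }\Omega_2\quad\Longrightarrow\quad|\kappa(d)-\kappa(\xi(q))|<\alpha . \tag{3.7}
$$

Otherwise, let $\mu\to0$ and pass to a limit of counterexamples with $|d|=1$. We obtain a ray from some point $\Phi(q,\varepsilon)$, $q\in\partial D$, whose direction is not that of $\xi(q)$. This ray misses $\operatorname{int}\Omega_1\setminus\Sigma$, where $\Sigma=\Phi(\partial D\times[0,\varepsilon])$. It starts in $\operatorname{int}\Omega_1$, so it stays in $\Sigma$ until it reaches a point $q'\in\Sigma\setminus\operatorname{int}\Omega_1=\partial D$.

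On $\Sigma$ we have $\operatorname{dist}((x_1,x_2),D)=-x_3$. At the midpoint of the segment from $\Phi(q,\varepsilon)$ to $q'$, this reads

$$
\operatorname{dist}\Big(\frac{q+q'}2+\frac\varepsilon2\nu(q),\ D\Big)=\frac\varepsilon2 .
$$

If $q'\ne q$, then $(q+q')/2$ is interior to $D$ and the distance is smaller. Hence $q'=q$, and the ray has direction $\xi(q)$. This contradiction proves (3.7). Fix such a $\mu$.

*Step 4: blocked and admitted rays.* Let $\mathcal B$ be the compact set of pairs $(q,d)\in D\times S^{n-1}$ such that either $\kappa(d)\in T_{q_1}$, or $q\in\partial D$ and the inequality in (3.7) fails. For $q\in D$ we have $|\Psi(q)-q_1e_1|\le2\delta$. So (P₂) and (3.7) give

$$
(q,d)\in\mathcal B\quad\Longrightarrow\quad\text{the ray from }\Psi(q)\text{ in direction }d\text{ meets }\operatorname{int}\Omega_2 . \tag{3.8}
$$

*If some continuous map $d:D\to S^{n-1}$ has graph disjoint from $\mathcal B$, then $w=1$.* Indeed, $q\mapsto(q_1,\kappa(d(q)))$ maps $D$ into $X$. By the choice of $\alpha$, its boundary loop is linearly homotopic in $X$ to $q\mapsto(q_1,\kappa(\xi(q)))$, and then to $\{0\}\times\gamma$. Lemma 3.3(i) applies.

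Next, let $\mathcal G\subset\partial\Omega_1\times\mathbb R^n$ be the compact set consisting of the following pairs, where $\operatorname{int}V$ is taken in the wall:

* $(q,\xi(q))$ with $q\in V$;
* $(q,\eta_1(q))$ with $q\notin\operatorname{int}V$;
* the pairs $(q,d)$ occurring in (P₁) with $q\notin\operatorname{int}V$.

Every fiber of $\mathcal G$ is nonempty, and

$$
(q,d)\in\mathcal G\quad\Longrightarrow\quad d\text{ is strictly free at }\Psi(q)\text{ for }\Omega_2 . \tag{3.9}
$$

For the last two kinds of pairs, this holds because $\Omega_2\subset\Omega_1$ and the two sets agree near $q$. For the first kind, the ray leaves $\Omega_2$ transversally and runs through the slot along $\Phi(q,\cdot)$ to $q$. From there it is free by (P₁), since $(q_1,\xi(q))\in\hat Z$.

*If $w=1$, then $\mathcal G$ contains the graph of a continuous map on $\partial\Omega_1$.* To prove this, we first define $v:D\to\mathbb R^3$. Put $v=\xi-e_n$ on $D\cap V$. On $\Pi$, let $v(\tau,\cdot)$ trace the loop $L_\tau$ of Lemma 3.3(ii). Both boundary circles of the remaining annulus are mapped to $\gamma$ with degree $\pm1$. After reversing all the loops if necessary, the degrees agree, so $v$ extends over the annulus with values in $\gamma$. Then $(q_1,v(q))\in Z$ throughout $D$.

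Now deform $v$ by sliding its argument parallel to $e_2$ onto the upper half of $\partial D$. This preserves $q_1$, and the resulting map takes values in an arc of $\gamma$. Contract this map to $v^*$ inside $K$. Finally, move the direction $v^*+e_n$ along $J$ to $e_3$. We obtain a homotopy $d_\lambda:D\to\mathbb R^n$ with

$$
d_0=v+e_n,\qquad d_1=e_3,\qquad (q_1,d_\lambda(q))\in\hat Z .
$$

For a point $q$ of the wall within distance $\delta$ of $D$, let $q^\circ$ be its nearest point in $D$, and put

$$
d(q)=d_{\lambda(q)}(q^\circ),\qquad \lambda(q)=\max\{0,\ 2|q-q^\circ|/\delta-1\}.
$$

On the rest of $\partial\Omega_1$, put $d=\eta_1$. The two definitions both give $e_3$ where they meet, so $d$ is continuous. If $q\in V$, then $\lambda(q)=0$, and $q^\circ\in V$ has the same nearest point on $\partial D$ as $q$. Hence $d(q)=\xi(q)$. At the other points within distance $\delta$ of $D$ we have $|q-q^\circ_1e_1|\le2\delta$, so the pair is of the third kind. Thus the graph of $d$ lies in $\mathcal G$.

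*Step 5: a polynomial.* Let $\Omega_2\subset\{|x|<R\}$. Approximate $\varphi_2$ in $C^1$ on $\{|x|\le2R\}$ by a rational polynomial, and add a high power of $|x|^2/(2R^2)$. This gives polynomials $g$ that are positive for $|x|\ge R$ and arbitrarily $C^1$-close to $\varphi_2$ for $|x|\le R$.

Fix a two-sided collar of $\partial\Omega_2$ formed by short segments of an outward transversal polynomial field. A close approximation $g$ has positive derivative along these segments and has the sign of $\varphi_2$ outside the open collar. The segment through $x\in\partial\Omega_2$ then contains exactly one zero $\Theta(x)$ of $g$. So $g$ is regular, $\{g\le0\}$ is diffeomorphic to a ball, and $\Theta:\partial\Omega_2\to\{g=0\}$ is a semialgebraic homeomorphism.

As $g\to\varphi_2$, the map $\Theta$ tends uniformly to the identity. Since $\mathcal B$ and $\mathcal G$ are compact, (3.8) and (3.9) remain true for close approximations, with $\Theta\Psi(q)$ in place of $\Psi(q)$ and $\{g\le0\}$ in place of $\Omega_2$. For (3.9), use the positive derivative on a uniform initial segment of each ray and the positive distance from $\Omega_2$ afterwards.

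Let $g_w$ be such a polynomial. Assertions (a) and (b) follow from the two italicized statements in Step 4. Every boundary point has a strictly free direction because the fibers of $\mathcal G$ are nonempty.

Finally, the construction of $\Omega_2$, $\mathcal B$, $\mathcal G$, and $g_w$ does not use the loops $L_\tau$. It consists of finitely many successive choices of numbers and semialgebraic maps, subject to first-order requirements that we have shown can be met. By Lemma 2.3, each choice can be made by enumeration. □

**Theorem 3.5.** *For every fixed $n\ge4$, deciding the quasinormal cone condition for a regular polynomial in $n$ variables is equivalent to the halting problem. It remains undecidable when $\Omega$ is promised to be diffeomorphic to a ball and to have a strictly free direction at every boundary point.*

*For all fixed $n$ and $s\ge0$ with $n-s\ge4$, the existence of maps satisfying* (C₁)–(C₄) *is undecidable for problems with one polynomial inequality and $s$ linear equalities.*

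*Proof.* By Lemmas 2.3 and 2.7, the positive instances can be recognized by enumerating rational polynomial fields. So the problem reduces to the halting problem. By Theorem 3.4 and Lemma 2.7, the condition holds for $g_w$ exactly when $w=1$ in $G$. Lemma 3.2 gives the converse reduction.

For the last assertion, take $g_w$ in the first $n-s$ variables and $h=(x_{n-s+1},\ldots,x_n)$. If $w=1$, a strictly free polynomial field in $\mathbb R^{n-s}$ together with $\beta=\nabla h$ satisfies (C₁)–(C₄).

Conversely, let $\eta,\beta$ satisfy these assumptions. By (C₄), the range of $\beta(x)$ is complementary to $\mathbb R^{n-s}$. Project $\eta(x)$ onto $\mathbb R^{n-s}$ along this range. The resulting field is continuous, is nonzero on $\partial\Omega$ by (C₂) with $t=1$, and is free by (C₃). Hence $w=1$. □

**Theorem 3.6.** *Let $n\ge4$, and let $L$ be any computable function from regular polynomials in $n$ variables to the positive integers. For each of the following requirements, some $g_w$ satisfies the quasinormal cone condition but has no free field $\eta$ meeting that requirement:*

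1. *$\eta$ is polynomial of degree at most $L(g_w)$;*
2. *$\eta/|\eta|$ is $L(g_w)$-Lipschitz on $\partial\Omega$.*

*Proof.* The existence of a free polynomial field of a given degree is a first-order sentence. If (1) could be met whenever $w=1$, the word problem of $G$ would be decidable.

Suppose that (2) could be met whenever $w=1$. For $j\ge1$, consider the first-order sentence stating that any $j$ boundary points can be assigned weakly free unit directions in an $L(g_w)$-Lipschitz way. If $w=1$, all these sentences are true.

Conversely, suppose that they are all true. The weakly free unit directions at each point form a compact set, so Tychonoff's theorem gives a Lipschitz weakly free field on all of $\partial\Omega$. Then $w=1$ by Theorem 3.4(b).

We could therefore recognize $w\ne1$ by searching for a false sentence. Since the trivial words can also be enumerated, the word problem would again be decidable. □

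*Remark 3.7.* These theorems concern the hypothesis of the method, not the behavior of the path for a particular objective and starting point. Theorem 3.1 covers one regular inequality. We make no claim about several constraints, or about feasible sets of dimension at most three cut out by equalities.

## 4. Algorithm and Example

*Algorithm 4.1.* Construction of a quasinormal for a regular polynomial $g$.

*Step 1.* If $n\le3$, apply the test of Theorem 3.1. If the test fails, stop: no quasinormal exists. Set $j:=0$.

*Step 2.* Decide by quantifier elimination whether a strictly free polynomial field of degree at most $j$ exists. If none exists, set $j:=j+1$ and repeat this step.

*Step 3.* Find such a field $\eta$ with rational coefficients, and return it for use in (1.3).

For $n\le3$ the algorithm always stops. For $n\ge4$ it stops exactly when the quasinormal cone condition holds, by Lemma 2.7. Theorem 3.5 shows that no test can take the place of Step 1 in these dimensions. Theorem 3.6 shows that the number of repetitions of Step 2 in successful runs has no computable bound.

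*Example 4.2.* The planar criterion does not extend to $n=3$. Let

$$
g(x)=(|x|^2+3)^2-16(x_1^2+x_2^2),
$$

so that $\Omega$ is a solid torus. Since $g$ increases strictly with $|x_3|$, the direction $e_3$ is free at boundary points with $x_3\ge0$, and $-e_3$ is free at the others.

A continuous strictly free field would be homotopic without zeros to $\nabla g$. By the Poincaré–Hopf theorem its degree would be the Euler characteristic of $\Omega$, which is $0$. By (3.1) its degree would be $1$. So the quasinormal cone condition fails, and Algorithm 4.1 stops at Step 1. Here the topology of $\Omega$ reveals the failure, whereas all the sets of Theorem 3.4 are balls.
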